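\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\mathrm{ReLU}}

\begin{document}

\title{A Short Proof of the Generalization Error Bounds for Neural Networks with Gradient Based Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the generalization error bounds of Li, Tai and Yang for two-layer softplus networks trained with total variation or Tikhonov regularization. The approximation error comes from the bias and the variance of one random neuron. The quadrature error, for both regularizations at once, comes from one elementary contraction inequality used twice. No interpolation, covering number or chaining is needed, and the only result we quote is McDiarmid's inequality. The hypotheses are unchanged, the constants are explicit, and the logarithms of the width disappear from the bounds.
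\end{abstract}

\section{Introduction}

Neural networks are often trained with a loss that contains their gradient with respect to the input. Such a term may be added to reduce overfitting \cite{DL}, or it may be part of a variational problem that the network is meant to solve \cite{EY}. The two standard examples are the Tikhonov term $|\nabla u|^2$ and the total variation (TV) term $|\nabla u|$ of the ROF model \cite{ROF}.

Li, Tai and Yang \cite{LTY} bounded the generalization error in both cases. They first reduce it to an approximation error and a quadrature error. Their main estimates then control these errors for two-layer softplus networks when the solution is a Barron function. Both parts build on Lu, Lu and Wang \cite{LLW}. For the approximation error, the solution is placed in the closed convex hull of cosines, each cosine is interpolated on a grid by a ReLU network, the interpolant is compared with a softplus network, and Maurey's lemma is applied. For the quadrature error, three Rademacher complexities are bounded by reference to \cite[Section 5]{LLW}, which uses covering numbers and Dudley's entropy integral.

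Parts of this analysis have been simplified or sharpened in related settings. The closest work is that of Hong, Siegel and Xu \cite{HSX}; see also \cite{SHJHX}. They reduce the complexity of a quadratic energy to that of single neurons, using separate rules for sums, multipliers, convex hulls and scalar Lipschitz maps. This requires the energy to split into terms containing one partial derivative each, which $|\nabla u|$ does not. Yu, Guo and Ming \cite{YGM} removed the logarithm from the softplus approximation rate, for a sine Barron space and a different scaling of the activation. Xu, Li and Huang \cite{XLH} obtained faster rates for quadratic energies and ReLU networks by localization. As far as we know, the TV estimate has had no proof other than the original one.

In this work, we prove the TV and the Tikhonov estimates together, by two short arguments. First, we sample softplus neurons directly from Taylor's formula. The linear part of the formula is reproduced exactly, and the error in the remainder is bounded by the integral of one exponential. This removes the grid, the intermediate ReLU network and the convex hulls. Second, we regard the whole integrand as a single Lipschitz function of $(\phi,\nabla\phi)$. Each component of this vector is an average of neurons, and each neuron is a Lipschitz function of three numbers. One inequality handles both Lipschitz maps, so the terms of the loss never have to be separated.

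The underlying ideas are known. Sampling from the Fourier representation is due to Barron \cite{Bar}, following Maurey, and it is combined with Taylor's formula for ReLU networks and their powers in \cite{KB,Xu}. The contraction inequality is a weak form of Maurer's \cite{Mau}, whose proof we follow; a Gaussian version is in \cite{BM}. The passage from a derivative of a network to a single neuron is as in \cite{HSX}. Our contribution is the short and complete proof that they give when arranged in this way.

Section \ref{sec2} fixes the notation. Section \ref{sec3} recovers the general reduction of \cite{LTY}, and Section \ref{sec4} gives the two-layer estimates. Section \ref{sec5} concludes. The three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec2}

\subsection{TV and Tikhonov regularization}

Let $\rho$ be a probability measure on a domain $\Omega\subset\mathbb{R}^d$, and let $x_1,\dots,x_N$ be independent samples from $\rho$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $l_1$ norm, $\|\cdot\|_2$ for the norm of $L^2(\rho)$, and $\|u\|_{H^1}^2=\|u\|_2^2+\|\nabla u\|_2^2$. Given a data term $D$ and a target $y$, put
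\[
\ell_u(x)=D(u(x),y(x))+|\nabla u(x)|^p,\qquad
L(u)=\int_\Omega \ell_u\,d\rho,\qquad
L_N(u)=\frac1N\sum_{i=1}^N\ell_u(x_i).
\]
Here $p=1$ is the TV case and $p=2$ is the Tikhonov case. A \emph{$\delta$-minimizer} of a functional over a set is an element whose value is within $\delta$ of the infimum over that set.

\subsection{Rademacher complexity and concentration}

Fix the points $x_i$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. For a uniformly bounded family $F=(F_\theta)_{\theta\in\Theta}$ of real functions on $\Omega$, define
\[
\R(F)=\E_\sigma\sup_{\theta\in\Theta}\frac1N\sum_{i=1}^N\sigma_iF_\theta(x_i).
\]
We use McDiarmid's inequality \cite{McD} in the following form. If a measurable function $\Phi$ of $N$ independent variables changes by at most $\kappa$ when any one variable is changed, then for $0<\epsilon<1$,
\begin{equation}\label{eq:mcd}
\Phi\le \E\Phi+\kappa\sqrt{N\log(1/\epsilon)/2}
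\quad\text{with probability at least }1-\epsilon.
\end{equation}

\section{Generalization error of regularized neural networks}\label{sec3}

Let $\hat u$ minimize $L$ over a linear space $U$. Let $V\subset U$ be a set of networks, and let $\hat\phi^N$ be a $\delta$-minimizer of $L_N$ over $V$. We compare $\hat\phi^N$ with one fixed network $\psi\in V$, and measure the quadrature error by
\[
Q_N(\psi)=\sup_{\phi\in V}\big(L(\phi)-L_N(\phi)\big)+L_N(\psi)-L(\psi).
\]
The following is the standard error decomposition.

\begin{theorem}\label{thm:general}
Suppose that $\|\psi-\hat u\|_{H^1}\le A$. Then
\[
0\le L(\hat\phi^N)-L(\hat u)\le \Delta+Q_N(\psi)+\delta,
\qquad\text{where }\Delta=L(\psi)-L(\hat u).
\]
(a) Suppose that $\int (D(\psi,y)-D(\hat u,y))\,d\rho\le\lambda A$, as is the case when $D$ is $\lambda$-Lipschitz in its first argument. Then $\Delta\le(\lambda+1)A$ for $p=1$, and $\Delta\le(\lambda+2\|\nabla\hat u\|_2)A+A^2$ for $p=2$.

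\noindent(b) Suppose that $p=2$, that $y$ is bounded, and that $D(u,y)$ is $(u-y)^2$ or $u^2-2uy$. Then $L(v)-L(\hat u)=\|v-\hat u\|_{H^1}^2$ for all $v\in V$. In particular, $\Delta\le A^2$.
\end{theorem}

\begin{proof}
Since $L_N(\hat\phi^N)\le L_N(\psi)+\delta$, we have
\[
L(\hat\phi^N)\le\sup_V(L-L_N)+L_N(\psi)+\delta=L(\psi)+Q_N(\psi)+\delta.
\]
Part (a) follows from $\int(|\nabla\psi|-|\nabla\hat u|)\,d\rho\le A$ and $\|\nabla\psi\|_2\le\|\nabla\hat u\|_2+A$. In (b), the function $t\mapsto L(\hat u+t(v-\hat u))$ is quadratic with leading coefficient $\|v-\hat u\|_{H^1}^2$. It is minimal at $t=0$, so it has no linear term.
\end{proof}

This contains the three theorems of \cite[Section 3]{LTY}. Their assumptions give $A=C_1\|\hat u\|_*m^{-\gamma/2}$ and, with probability at least $1-\epsilon$, $Q_N(\psi)\le2\sup_V|L-L_N|\le 2C_2/\sqrt N$. Their bounds for a $\delta$-minimizer $\hat\phi$ of $L$ over $V$ follow from $L(\hat\phi)-L(\hat u)\le\Delta+\delta$. The real work is to bound $A$ and $Q_N(\psi)$.

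\section{Error analysis of two-layer softplus networks}\label{sec4}

From now on, $\Omega\subset[-1,1]^d$ has volume one and $\rho$ is Lebesgue measure. These normalizations, which hold for the unit cube, are also used in the proofs of \cite{LTY}. We assume $|y|\le Y$ and consider
\[
\min_{u\in BV(\Omega)}L^{TV}(u)=\int_\Omega u^2-2uy+|\nabla u|\,dx,\qquad
\min_{u\in H^1(\Omega)}L^{Tik}(u)=\int_\Omega u^2-2uy+|\nabla u|^2\,dx.
\]
For a width $m\ge1$, let $\tau=\sqrt m$ and let $s(z)=\tau^{-1}\log(1+e^{\tau z})$ be the softplus function. For $B>0$, the set of networks is
\[
V=\F^m(B)=\Big\{c+\frac1m\sum_{k=1}^ma_k\,s(\omega_k\cdot x+b_k)\ :\ |c|\le2B,\ |a_k|\le16B,\ |\omega_k|_1=1,\ |b_k|\le1\Big\}.
\]
The arguments of $s$ lie in $[-2,2]$. On this interval $0\le s\le 2+e^{-2}<9/4$, $0\le s'\le1$ and $0\le s''\le\tau$. Hence
\begin{equation}\label{eq:size}
|\phi|\le38B,\qquad|\nabla\phi|\le16B\qquad\text{for all }\phi\in\F^m(B).
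\end{equation}

\begin{definition}
For a real function $f$ on $\Omega$, let
\[
\|f\|_\B=\inf\Big\{\int_{\mathbb{R}^d}(1+|\xi|_1)^2|\tilde f(\xi)|\,d\xi\ :\ f(x)=\int_{\mathbb{R}^d}e^{i\xi\cdot x}\tilde f(\xi)\,d\xi\ \text{ on }\Omega\Big\}.
\]
The Barron space $\B(\Omega)$ consists of the functions for which this is finite. They are continuously differentiable, with $|f|,|\nabla f|\le\|f\|_\B$.
\end{definition}

The first lemma bounds the approximation error.

\begin{lemma}\label{lem:approx}
If $\|f\|_\B<B$, there is $\psi\in\F^m(B)$ with $\|\psi-f\|_{H^1}\le12\|f\|_\B/\sqrt m$.
\end{lemma}

The second is the contraction inequality. In this weak form, it does not need the Khintchine inequality used in \cite{Mau}.

\begin{lemma}\label{lem:contr}
Let $F,G^1,\dots,G^q$ be uniformly bounded families indexed by the same set $\Theta$, and let $K\ge0$. If
\[
|F_\theta(x)-F_{\theta'}(x)|\le K\max_j|G^j_\theta(x)-G^j_{\theta'}(x)|
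\]
for all $x,\theta,\theta'$, then $\R(F)\le K\sum_j\R(G^j)$.
\end{lemma}

The third bounds the quadrature error. Set
\[
K=76B+2Y+(1+32B)\sqrt d,\qquad Z=54BK(d+1)(3+\sqrt d).
\]
Let $M_p$ be any upper bound for $|\ell_\phi(x)|$ over $\phi\in\F^m(B)$ and $x\in\Omega$. One may use the constants $M_1,M_2$ of \cite{LTY}, or, by \eqref{eq:size}, $M_p=(38B)^2+76BY+(16B)^p$.

\begin{lemma}\label{lem:quad}
Fix $p\in\{1,2\}$, $\psi\in\F^m(B)$ and $0<\epsilon<1$. With probability at least $1-\epsilon$,
\[
Q_N(\psi)\le2Z\sqrt{\frac mN}+2M_p\sqrt{\frac{2\log(1/\epsilon)}N}.
\]
\end{lemma}

We can now prove the main estimates.

\begin{theorem}\label{thm:TV}
Let $\hat u$ minimize $L^{TV}$ over $BV(\Omega)$, and assume $\|\hat u\|_\B<B$. Let $0<\epsilon<1$. With probability at least $1-\epsilon$, every $\delta$-minimizer $\hat\phi^N$ of $L_N^{TV}$ over $\F^m(B)$ satisfies
\[
L^{TV}(\hat\phi^N)-L^{TV}(\hat u)\le(2Y+38B+\|\hat u\|_2+1)\frac{12\|\hat u\|_\B}{\sqrt m}
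+2Z\sqrt{\frac mN}+2M_1\sqrt{\frac{2\log(1/\epsilon)}N}+\delta.
\]
\end{theorem}

\begin{proof}
Take $\psi$ from Lemma \ref{lem:approx} with $f=\hat u$, and let $A=12\|\hat u\|_\B/\sqrt m$. This network does not depend on the samples. By \eqref{eq:size}, the data terms of $\psi$ and $\hat u$ differ by
\[
\int_\Omega(\psi-\hat u)(\psi+\hat u-2y)\,dx\le(2Y+38B+\|\hat u\|_2)A.
\]
Apply Theorem \ref{thm:general}(a) and Lemma \ref{lem:quad}.
\end{proof}

\begin{theorem}\label{thm:Tik}
Let $\hat u$ minimize $L^{Tik}$ over $H^1(\Omega)$, and assume $\|\hat u\|_\B<B$. Let $0<\epsilon<1$. With probability at least $1-\epsilon$, every $\delta$-minimizer $\hat\phi^N$ of $L_N^{Tik}$ over $\F^m(B)$ satisfies
\[
\|\hat\phi^N-\hat u\|_{H^1}^2\le\frac{144\|\hat u\|_\B^2}{m}
+2Z\sqrt{\frac mN}+2M_2\sqrt{\frac{2\log(1/\epsilon)}N}+\delta.
\]
\end{theorem}

\begin{proof}
Choose $\psi$ and $A$ in the same way, and apply Theorem \ref{thm:general}(b) and Lemma \ref{lem:quad}.
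\end{proof}

\noindent\textbf{Remark.} These bounds imply the two theorems of \cite[Section 4]{LTY} term by term. The bounds there have $24\log m+65$ in place of $12$, $49B$ in place of $38B$, and $2\delta$ in place of $\delta$. In place of $2Z$ they have $4(Z_1+Z_2\sqrt{\log m})$ or $4(Z_1+Z_3\sqrt{\log m})$, with unspecified constants $Z_1(B,d,Y)$, $Z_2(B,d)$ and $Z_3(B,d)$. We may therefore take $Z_1=Z/2$ and $Z_2=Z_3=0$.

\section{Conclusion and future works}\label{sec5}

The TV and Tikhonov estimates follow from one bias--variance computation, one contraction inequality and the usual concentration step. The proof of Lemma \ref{lem:quad} uses only that the integrand is bounded and Lipschitz in $(\phi,\nabla\phi)$ on the range \eqref{eq:size}, uniformly in $x$. After changing $K$ and $M_p$, it therefore also covers regularizations such as $|\nabla u|^p$ for any $p\ge1$ and $\sqrt{1+|\nabla u|^2}$.

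We have not optimized $Z$, which is of order $d^2$. The assumption $\hat u\in\B(\Omega)$ is inherited from \cite{LTY} and excludes ROF solutions with jumps. Since Lemma \ref{lem:quad} does not involve $\hat u$, an extension to such solutions needs only a network $\psi\in\F^m(B)$ for which $L^{TV}(\psi)-L^{TV}(\hat u)$ is small.

\appendix

\section{Proof of Lemma \ref{lem:approx}}

\begin{proof}
If $\|f\|_\B=0$, take $\psi=0$. Otherwise, choose a representation $\tilde f=e^{i\zeta}|\tilde f|$ so close to the infimum that $C=\int(1+|\xi|_1)^2|\tilde f|\,d\xi$ satisfies $C\le B$ and $124C^2\le144\|f\|_\B^2$. Draw $\xi$ with density $(1+|\xi|_1)^2|\tilde f|/C$. Then $\xi\ne0$ almost surely, and we set
\[
\omega=\frac{\xi}{|\xi|_1},\qquad g(z)=\frac{C\cos(|\xi|_1z+\zeta(\xi))}{(1+|\xi|_1)^2}.
\]
Since $f$ is real, $f(x)=\E\,g(\omega\cdot x)$. Also $|g|+|g'|\le C$ and $|g''|\le C$. Put $c=g(-1)+g'(-1)$. Taylor's formula at $-1$ and the identity $z=s(z)-s(-z)$ give, for $|z|\le1$,
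\begin{equation}\label{eq:taylor}
g(z)=c+g'(-1)s(z)-g'(-1)s(-z)+\int_{-1}^1g''(t)\,\relu(z-t)\,dt,
\end{equation}
where $\relu(z)=\max\{z,0\}$. Draw $t$ uniformly from $[-1,1]$ and, with all choices independent, define the random neuron
\[
n(x)=c+\begin{cases}
\phantom{-}4g'(-1)\,s(\omega\cdot x)&\text{with probability }1/4,\\
-4g'(-1)\,s(-\omega\cdot x)&\text{with probability }1/4,\\
\phantom{-}4g''(t)\,s(\omega\cdot x-t)&\text{with probability }1/2.
\end{cases}
\]
We have $|n|\le10C$ and $|\nabla n|\le4C$, so $\|n\|_{H^1}^2\le116C^2$. By \eqref{eq:taylor}, the bias of $n$ is
\[
\E n(x)-f(x)=\E\int_{-1}^1g''(t)\,r(\omega\cdot x-t)\,dt,\qquad
r(z)=s(z)-\relu(z)=\frac1\tau\log(1+e^{-\tau|z|}).
\]
The function $r$ is Lipschitz, and smooth away from $0$, so we may differentiate under the integral. Both $|r|$ and $|r'|$ are at most $e^{-\tau|z|}$, whose integral over $\mathbb{R}$ is $2/\tau$. As $|\omega|\le1$, the bias and its gradient are both bounded by $2C/\tau=2C/\sqrt m$.

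The average $\psi$ of $m$ independent copies of $n$ belongs to $\F^m(B)$, and
\[
\E\|\psi-f\|_{H^1}^2=\|\E n-f\|_{H^1}^2+\frac1m\E\|n-\E n\|_{H^1}^2\le\frac{8C^2+116C^2}m\le\frac{144\|f\|_\B^2}m.
\]
Some realization of $\psi$ satisfies the same bound.
\end{proof}

\section{Proof of Lemma \ref{lem:contr}}

\begin{proof}
Take new independent signs $\sigma_{ij}$ and put $W_i(\theta)=K\sum_j\sigma_{ij}G^j_\theta(x_i)$. Every $v\in\mathbb{R}^q$ satisfies $|v_j|=|\E(\sigma_{ij}\sum_l\sigma_{il}v_l)|\le\E|\sum_l\sigma_{il}v_l|$. The hypothesis therefore gives
\[
|F_\theta(x_i)-F_{\theta'}(x_i)|\le\E|W_i(\theta)-W_i(\theta')|.
\]
Hence, for any bounded function $S$ on $\Theta$,
\begin{align*}
2\,\E\sup_\theta\big[S(\theta)+\sigma_iF_\theta(x_i)\big]
&=\sup_{\theta,\theta'}\big[S(\theta)+S(\theta')+F_\theta(x_i)-F_{\theta'}(x_i)\big]\\
&\le\E\sup_{\theta,\theta'}\big[S(\theta)+S(\theta')+|W_i(\theta)-W_i(\theta')|\big]\\
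&=2\,\E\sup_\theta\big[S(\theta)+W_i(\theta)\big].
\end{align*}
In the last step, the absolute value can be dropped by the symmetry between $\theta$ and $\theta'$, and $-W_i$ has the same law as $W_i$. Apply this for $i=1,\dots,N$ in turn, conditionally on the other signs, with $S(\theta)=\sum_{k<i}W_k(\theta)+\sum_{k>i}\sigma_kF_\theta(x_k)$. We obtain
\[
\R(F)\le\E\sup_\theta\frac1N\sum_iW_i(\theta)\le K\sum_j\R(G^j).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:quad}}

\begin{proof}
Write $\partial_0\phi=\phi$, and regard $\ell_\phi$ and $\partial_j\phi$ as families indexed by $\phi\in\F^m(B)$. By \eqref{eq:size}, any two networks $\phi,\bar\phi$ satisfy, pointwise and for both values of $p$,
\[
|\ell_\phi-\ell_{\bar\phi}|\le(76B+2Y)|\phi-\bar\phi|+(1+32B)|\nabla\phi-\nabla\bar\phi|
\le K\max_{0\le j\le d}|\partial_j\phi-\partial_j\bar\phi|.
\]
Lemma \ref{lem:contr} gives $\R(\ell_\phi)\le K\sum_{j=0}^d\R(\partial_j\phi)$.

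Fix $j$, and let $\chi=s$ if $j=0$ and $\chi=s'$ otherwise. Each $\partial_j\phi$ is an average of $m$ functions from the family
\[
h(x)=2B\beta+16B\alpha\,\chi(\omega\cdot x+b),\qquad|\alpha|,|\beta|,|b|\le1,\quad|\omega|_1=1.
\]
An average is at most its largest term, so $\R(\partial_j\phi)\le\R(h)$. On $[-2,2]$ we have $|\chi|\le9/4$ and $|\chi'|\le\tau$. Thus $h(x)$ is Lipschitz in $(\alpha,\beta,\omega\cdot x+b)$ for the maximum norm, with constant $(36+2+16\tau)B\le54B\tau$. Apply Lemma \ref{lem:contr} again, viewing $\alpha$ and $\beta$ as constant functions of $x$:
\[
\R(h)\le54B\tau\Big(3\,\E\Big|\frac1N\sum_i\sigma_i\Big|+\E\Big|\frac1N\sum_i\sigma_ix_i\Big|\Big)
\le54B\tau\,\frac{3+\sqrt d}{\sqrt N}.
\]
The last step is the Cauchy--Schwarz inequality, with $|x_i|^2\le d$. Therefore $\R(\ell_\phi)\le Z\sqrt{m/N}$ for every choice of the points $x_i$.

Now let the points be random, and let $x_i'$ be independent copies of them. The suprema over $\phi$ are measurable, because they can be taken over a countable dense set of parameters. Since $\E L_N(\psi)=L(\psi)$ and $L(\phi)=\E\,\ell_\phi(x_i')$,
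\begin{align*}
\E Q_N(\psi)&\le\E\sup_\phi\frac1N\sum_i\big(\ell_\phi(x_i')-\ell_\phi(x_i)\big)\\
&=\E\sup_\phi\frac1N\sum_i\sigma_i\big(\ell_\phi(x_i')-\ell_\phi(x_i)\big)
\le2\,\E\R(\ell_\phi)\le2Z\sqrt{\frac mN}.
\end{align*}
The equality holds because exchanging $x_i$ and $x_i'$ preserves the joint law. Finally, $|\ell_\psi-\ell_\phi|\le2M_p$, so changing one sample changes $Q_N(\psi)$ by at most $4M_p/N$. Inequality \eqref{eq:mcd} completes the proof.
\end{proof}

\end{document}
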